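# A sharp run-size threshold for marginally coupled designs with quantitative-sequence factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A quantitative-sequence (QS) design prescribes the amounts of $m$ components and the order in which they are applied. The marginally coupled QS designs of Wang, Liu and Xiao with $n=km$ runs reach about $1/k$ of the $L_1$-distance bound for Latin hypercubes, and those authors asked for improvements when $k\ge3$. We prove upper bounds for all marginally coupled designs in which any two sequences agree in at most $c$ positions. For a fixed integer $c\ge2$, put $k^*=\log m/(\log c\,\log\log m)$. The fraction $1/k$ cannot be improved asymptotically when $k\le(1-\varepsilon)k^*$, so their lattice designs, which have $c=3$, are asymptotically maximin among such designs in this range. The threshold is sharp: when $k$ is a power of a prime divisor of $c$ and $m$ is a suitable power of $k$, we construct pair-balanced designs that reach a constant fraction of the bound once $k\ge(1+\varepsilon)k^*$. The full bound can be approached only if $k/k^*\to\infty$, and in our family this suffices. For every fixed $k\ge3$, we also find the smallest exponent at which $c$ must grow with $m$ to permit a constant-factor gain, and attain it for $m=6k^N$.

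## 1. Introduction

The outcome of a combination therapy can depend both on the dose of each drug and on the order of administration (Wang, Xu and Ding, 2020). Inputs of this kind are called quantitative-sequence (QS) factors, and Xiao et al. (2024) developed Gaussian process models for them. A design for such an experiment should spread out the quantities, spread out the sequences, and balance the one against the other. This paper studies how far these aims conflict.

Wang, Liu and Xiao (2025), hereafter WLX, constructed QS designs $D=(X,O)$ with $m$ components and $n=km$ runs from good lattice point sets, where $m+1$ is an odd prime and $2\le k\le m+1$. Their sequence design $O$ is pair-balanced and has Hamming distance at least $m-3$. It is marginally coupled to a Latin hypercube design (LHD) $X$ in the sense of Deng, Hung and Lin (2015). The $L_1$-distance of $X$ is about $m^2/3$, whereas the general bound for LHDs is about $km^2/3$. For $k=2$, Lemma 5 of WLX shows that this loss is forced under a Hamming distance condition on $O$. They left the case $k\ge3$ open.

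We know of no earlier bound that explains the loss for $k\ge3$. He, Lin and Sun (2019) construct marginally coupled designs whose qualitative part is an orthogonal array of strength two, which a sequence design cannot be. Shao et al. (2026) and Georgiou, Evangelaras and Stylianou (2026) treat sequence factors alone. The dual of $O$ is a semi-Latin square, and Soicher (1999) and Arhin (2007) studied its decompositions, including their uniqueness, when any two sequences agree in at most one position.

Suppose that any two sequences agree in at most $c$ positions. With natural logarithms throughout, put
$$
\gamma_k=\frac{\log k}{\log\{k/(k-1)\}},\qquad\text{so that}\quad (k-1)\log k<\gamma_k<k\log k .
$$
We show that the problem is governed by the size of $c^{\gamma_k}$ relative to $m$. If $c^{\gamma_k}=o(m)$, no marginally coupled design has $L_1$-distance above $(1+o(1))m^2/3$. Two constructions, each for special values of $m$, show that the exponent $\gamma_k$ is best possible. The first has $c$ fixed and $k\to\infty$, and the second has $k$ fixed and $c\to\infty$.

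Section 2 gives the criteria and two tools. Section 3 states the upper bounds, and Section 4 presents the constructions. Section 5 evaluates the first bound at finite sizes, and Section 6 lists what remains open. All proofs are in the Appendix.

## 2. Optimality criteria and resolutions

### 2.1 Criteria for the designs X and O

Let $k,m\ge2$ and $n=km$. Both $X$ and $O$ are $n\times m$ arrays. The columns of $X$ are permutations of $\{1,\ldots,n\}$, and the rows of $O$ are permutations of the $m$ components.

For $q=1,2$, let $d_q(X)$ be the smallest $L_q$-distance between two rows of $X$. Comparing it with the average over all pairs of rows (Zhou and Xu, 2015) gives
$$
\operatorname{eff}_q(X):=\frac{3q\,d_q(X)^q}{n^{q-1}(n+1)m}\le1 .
$$

Let $d_H(O)$ be the smallest Hamming distance between two rows of $O$. For components $s\ne s'$, let $t_{s,s'}$ count the rows in which $s'$ immediately follows $s$. The design is *pair-balanced* if every $t_{s,s'}$ equals $k$. When the components are numbered $1,\ldots,m$, let $r_{ave}(O)$ be the mean absolute correlation between distinct columns.

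### 2.2 Joining X and O through resolutions

A *cell* of $O$ is the set of runs that have a given component in a given position. A *resolution* is a map from the runs to a set of $k$ labels that is bijective on every cell. Its classes partition $O$ into $k$ Latin squares. A resolution *separates* two runs if it gives them different labels.

The design $(X,O)$ is *marginally coupled* if the collapsed column $\chi_j(u)=\lceil x_{uj}/m\rceil$ is a resolution for every $j$. For $c\ge1$, let $\mathcal D(m,k,c)$ be the class of marginally coupled designs with $d_H(O)\ge m-c$.

In the designs of WLX, all columns of $X$ induce the same partition of the runs. Larger distances become available when $O$ has many resolutions.

**Lemma 1.** *Suppose that some random resolution of $O$ separates each pair of distinct runs with probability at least $\eta\ge0$. Then there is an $X$ such that $(X,O)$ is marginally coupled and, for both $q=1$ and $q=2$,*
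$$
d_q(X)^q\ge\frac{m^{q+1}}{3q}\,(1+\eta k^q)-n^q\sqrt{m\log n}.
$$

Renumbering the components preserves resolutions, Hamming distances and pair balance. Asymptotic orthogonality can therefore be arranged last.

**Lemma 2.** *If $O$ has a resolution, its components can be numbered so that $r_{ave}(O)=\mathcal O(m^{-1/2})$, with an absolute implied constant.*

## 3. Upper bounds for QS designs of run size n = km

### 3.1 The case of small k

Call two runs equivalent if no resolution separates them, and call the equivalence classes *atoms*. The number of atoms has a bound that does not depend on $m$.

**Proposition 1.** *If $O$ has a resolution and $d_H(O)\ge m-c$, then $O$ has at most $kc^{\gamma_k}$ atoms.*

Runs in one atom differ by less than $m$ in every column of $X$. This leads to the main bound.

**Theorem 1.** *Let $\tau=c^{\gamma_k}<m$. Every $(X,O)\in\mathcal D(m,k,c)$ satisfies*
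$$
d_1(X)\le\frac{m(m^2-1)}{3(m-\tau)},\qquad d_2(X)^2\le\frac{m^2(m^2-1)}{6(m-\tau)} .
$$
*In particular, $\operatorname{eff}_q(X)\le k^{-q}\,m/(m-\tau)$ for $q=1,2$.*

For $c=1$ the bounds are $m(m+1)/3$ and $m^2(m+1)/6$ for every $k$. These are the values that WLX obtained for $k=2$. For $c\ge2$, define
$$
\theta=\frac{\log m}{\gamma_k\log c},\qquad k^*=\frac{\log m}{\log c\,\log\log m}.
$$
If $c$ is fixed, $m\to\infty$ and $k/k^*\to\lambda\in(0,\infty]$, then $\theta\to1/\lambda$.

**Corollary 1.** *Fix $c\ge2$ and $\varepsilon>0$, and let $m\to\infty$ with $2\le k\le(1-\varepsilon)k^*$. Every design in $\mathcal D(m,k,c)$ has $d_1(X)\le(1+o(1))m^2/3$. For $c=3$ and $m+1$ prime, the lattice designs in Section 4 of WLX are therefore asymptotically maximin $L_1$-distance designs in $\mathcal D(m,k,3)$.*

In the same range, Lemma 1 with $\eta=0$ couples their $O$ to an $X$ that attains both bounds of Theorem 1 asymptotically.

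### 3.2 The case of larger k

Theorem 1 says nothing when $\theta\le1$. A second bound shows that some loss persists there.

**Theorem 2.** *Every $(X,O)\in\mathcal D(m,k,c)$ satisfies*
$$
\operatorname{eff}_1(X)\le1-\frac{\kappa^2}{2}+\frac7{k-1},\qquad\text{where}\quad
\kappa=1-\Big(1+\frac{2\lfloor\log_km\rfloor}{ck}\Big)^{-1/2}.
$$
*Moreover, if $c\ge2$ is fixed and $m\to\infty$, then $\operatorname{eff}_1(X)\to1$ is possible only if $k/k^*\to\infty$.*

## 4. QS designs beyond the threshold

### 4.1 The case of fixed c

Fix an integer $c\ge2$, a prime $p$ dividing $c$, and $\theta_0\in(0,1)$. Put $\beta=(1-c^{\theta_0-1})/2$. We consider the sizes
$$
k=p^r,\qquad m=k^N,\qquad N\ge5r+10, \tag{1}
$$
with $\theta\le\theta_0$. Here $\{k/(k-1)\}^N=c^\theta$, so $N\le\theta k\log c$. Taking $N=\lfloor\theta'k\log c\rfloor$ gives $\theta\to\theta'$ as $k\to\infty$, so these sizes come arbitrarily close to the threshold $\theta=1$.

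Let $\mathbb F$ be the field of order $k$, and let $G=\mathbb F^N$ have standard basis $e_1,\ldots,e_N$. Positions and components are indexed by $G$, and runs by $\mathbb F\times G$.

Every cell will be an affine line, and a linear form that vanishes on none of their directions will be a resolution. This use of linear forms is related to the subspace construction of He, Lin and Sun (2019). The additional task is to use each direction at most $c$ times while making every run a permutation. The following lemma, a variant of arithmetic coding, provides the directions.

Call a nonempty set $Y\subset G$ *regular* if, for each $i$, every initial segment $(y_1,\ldots,y_{i-1})$ occurring in $Y$ has the same number of continuations $y_i$.

**Lemma 3.** *Let $Y$ be regular, with $y_1=y_2=y_3=0$ for all $y\in Y$. There is a map $h:\mathbb F^{N-5}\to Y$ whose $i$th coordinate depends only on the input coordinates $s_j$ with $j<i$, and under which every point has fewer than $1+(1+N/k^2)k^{N-5}/|Y|$ preimages.*

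The construction has four steps.

**Step 1.** Choose an $\mathbb F_p$-linear map $\rho:\mathbb F\to\mathbb F_p$ with $\rho(1)=1$, and an $\mathbb F_p$-linear bijection $\iota:\mathbb F^5\to\mathbb F_p^{5r}$. Define an $\mathbb F_p$-linear map $A:G\to G$ by
$$
w(z)=\big(z_{N-4},\,z_{N-3},\,z_N,\,z_{N-2}-\rho(z_{N-2}),\,z_{N-1}-\rho(z_{N-1})\big),
$$
$$
Az=\big(w(z),\ \iota(w(z)),\ 0,\ldots,0,\ \rho(z_{N-2}),\ 0\big).
$$
Let $U=AG$. The middle block of zeros occupies the coordinates $\mathcal I=\{5r+6,\ldots,N-2\}$.

**Step 2.** For an additive subgroup $B$ of $\mathbb F$, a *$B$-form* is a function $(a,b)\mapsto\phi(b)-\alpha a$ on $\mathbb F\times G$. Here $\alpha\in\mathbb F$, and $\phi$ is $\mathbb F$-linear with $\phi(e_N)=1$ and $\phi(U)\subset B$. Its *cost* is $|B|$. Choose a list of such forms with total cost at most $\beta k$.

Consider the vectors $y\in G$ with
$$
y_1=y_2=y_3=0,\qquad y_4,y_5\in\mathbb F_p,\qquad\rho(y_{N-1})=0, \tag{2}
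$$
that also satisfy $y_i\ne0$ for $i\in\mathcal I$, and $\phi(y)\notin\alpha+B$ for every listed form. Given the earlier coordinates, the listed forms exclude at most $\beta k$ values of $y_N$. Keep exactly $\lceil(1-\beta)k\rceil$ of the remaining values. This defines a regular set $Y$.

**Step 3.** Take $h$ from Lemma 3, and regard it as a function on $G$ that ignores the last five coordinates. Let run $(a,b)$ have component $s$ in position $z$ exactly when
$$
z+s+a\{Az+h(s)\}=b. \tag{3}
$$

**Step 4.** Let $g$ be a primitive element of the field of order $m$. Identify that field with $G$ by an $\mathbb F_p$-linear bijection sending $1$ to $e_{N-2}$ and $-g^{-1}$ to $e_{N-1}$. Order the positions as $0,1,g,\ldots,g^{m-2}$.

**Proposition 2.** *For all $k$ large enough in terms of $c$ and $\theta_0$, Steps 1–4 give a sequence design $O$ with the following properties:*

*(i) $d_H(O)\ge m-c$;*

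*(ii) $O$ is pair-balanced;*

*(iii) every listed form, and every coordinate $b_i$ with $i\in\mathcal I$, is a resolution.*

Choosing the forms at random and applying Lemmas 1 and 2 gives the required designs.

**Theorem 3.** *Fix an integer $c\ge2$ and a prime $p\mid c$, and let $k\to\infty$ through sizes (1). In each case below there are, for all large $k$, pair-balanced designs in $\mathcal D(m,k,c)$ with $r_{ave}(O)=\mathcal O(m^{-1/2})$ and the stated efficiency for both $q=1$ and $q=2$.*

*(i) If $\theta\le\theta_0$ for a fixed $\theta_0<1$, then*
$$
\operatorname{eff}_q(X)\ge\frac{1-c^{\theta_0-1}}{48\log c}-o(1).
$$

*(ii) If $\theta\to0$, then $\operatorname{eff}_q(X)\to1$.*

In case (i), $d_1(X)$ has order $km^2$. This is a gain of order $k$ over any design whose columns all induce the same partition. Together, Theorems 1–3 distinguish three regimes.

**Corollary 2.** *With $c$ and $p$ as above, let $k\to\infty$ through sizes (1) with $\theta\to\theta^*\in[0,\infty]$. The largest value of $\operatorname{eff}_1$ on $\mathcal D(m,k,c)$*

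*(i) equals $(1+o(1))/k$ if $\theta^*>1$;*

*(ii) is bounded away from both $0$ and $1$ if $0<\theta^*<1$;*

*(iii) tends to $1$ if $\theta^*=0$.*

### 4.2 The case of fixed k

An experimenter may prefer to keep $k$ fixed and give up some Hamming distance. By Theorem 1, $\operatorname{eff}_q(X)\le k^{-q}+o(1)$ whenever $c=o(m^{1/\gamma_k})$. This exponent is sharp for every $k\ge3$.

**Theorem 4.** *For every integer $k\ge3$ and every $\varepsilon>0$, there is an $\eta>0$ with the following property. For all large $N$ and $m=6k^N$, the class $\mathcal D(m,k,m^{1/\gamma_k+\varepsilon})$ contains a pair-balanced design with $r_{ave}(O)=\mathcal O(m^{-1/2})$ and $\operatorname{eff}_q(X)\ge k^{-q}+\eta$ for $q=1,2$.*

**Example 1.** For $n=3m$ we have $1/\gamma_3=0.369\ldots$. To raise $d_1(X)$ by even one percent above $m^2/3$ for large $m$, two sequences must agree in at least a constant times $m^{0.369}$ positions. For large $m=6\cdot3^N$, allowing $m^{0.37}$ agreements suffices for some fixed percentage gain.

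## 5. Numerical study

When $m+1$ and $2m+1$ are both prime, the designs of WLX have $d_1(X)=m(m+1)/3$. By Theorem 1, this is at least $(m-\tau)/(m-1)$ times the optimum in $\mathcal D(m,k,3)$. Here $\tau\approx19.62$ for $k=3$ and $\tau\approx199.15$ for $k=4$. Table 1 compares this guarantee with the one given by the general LHD bound.

**Table 1.** Ratio of $d_1(X)$ for the designs of WLX to two upper bounds, rounded down.

| $k$ | $m$ | General LHD bound | Theorem 1 |
|---|---|---|---|
| 3 | 96 | 0.33 | 0.80 |
| 3 | 330 | 0.33 | 0.94 |
| 3 | 996 | 0.33 | 0.98 |
| 4 | 330 | 0.25 | 0.39 |
| 4 | 996 | 0.25 | 0.80 |

## 6. Discussion

For fixed $k$, and for $k$ up to nearly $\log m/(\log3\,\log\log m)$, no search procedure can improve the $L_1$-distance of the designs of WLX by a constant factor for large $m$ while keeping marginal coupling and $d_H(O)\ge m-3$. Such a gain requires more runs, a smaller Hamming distance, or a weaker form of coupling.

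The upper bounds need no arithmetic condition on $m$ or $k$. The constructions are existence results for large, special sizes, and we have not shown that the threshold is attained for general $m$ with $m+1$ prime. Their correlation guarantee $\mathcal O(m^{-1/2})$ is also weaker than the $\mathcal O(1/m)$ of WLX. The behaviour at $\theta^*=1$ and the exact optimal efficiency for $0<\theta^*<1$ remain open.

## Appendix: Proofs

### Proof of Lemma 1

Generate the $m$ columns independently. For each column, draw a resolution and number its classes $0,\ldots,k-1$ uniformly at random. Give the runs of class $i$ a uniformly random permutation of $im+1,\ldots,im+m$. The resulting design is marginally coupled.

Let $\Delta$ be the difference between two given runs in one column. If the resolution does not separate them, then
$$
\mathbb E|\Delta|=\frac{m+1}3,\qquad \mathbb E\Delta^2=\frac{m(m+1)}6 .
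$$
If it separates them, then
$$
\mathbb E|\Delta|=\frac{m(k+1)}3,\qquad\mathbb E\Delta^2=\frac{m^2k(k+1)+m^2-1}6 .
$$
Hence $\mathbb E|\Delta|^q\ge m^q(1+\eta k^q)/(3q)$.

Since $0\le|\Delta|^q\le n^q$, Hoeffding's inequality shows that the sum over columns falls more than $n^q\sqrt{m\log n}$ below its mean with probability at most $n^{-2}$. There are $n(n-1)$ choices of a pair of runs and a value of $q$, so some outcome avoids all these events. ∎

### Proof of Lemma 2

Number the components at random. Let $\xi_s$ be the number of component $s$, standardized to mean zero and variance one, so that $|\xi_s|\le\sqrt3$.

In one Latin square, the correlation of two columns is $m^{-1}\sum_s\xi_s\xi_{\sigma(s)}$ for a permutation $\sigma$ without fixed points. In the square of this sum, at most $3m$ terms have a repeated index. Every other term has expectation $\mathcal O(1/m)$, because the conditional mean of one $\xi_s$ given three others is $\mathcal O(1/m)$. The expected absolute correlation is therefore $\mathcal O(m^{-1/2})$.

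Each correlation in $O$ is the average of those in its $k$ Latin squares. Thus $\mathbb E\,r_{ave}(O)=\mathcal O(m^{-1/2})$. ∎

### An entropy inequality

For a probability vector $\pi=(\pi_1,\ldots,\pi_k)$, put
$$
H(\pi)=-\sum_a\pi_a\log\pi_a,\qquad J(\pi)=-\sum_a(1-\pi_a)\log(1-\pi_a).
$$
The quantity $J$ is the extropy of Lad, Sanfilippo and Agrò (2015).

**Lemma 4.** *For every probability vector of length $k\ge2$, $H(\pi)\le\gamma_kJ(\pi)/(k-1)$.*

*Proof.* For $k=2$ the two sides are equal. Let $k\ge3$, write $\gamma=\gamma_k$, and put
$$
\psi(x)=-x\log x+\frac{\gamma}{k-1}(1-x)\log(1-x).
$$
We must show that $\sum_a\psi(\pi_a)\le0$.

The function $\psi''$ is strictly increasing and changes sign at one point $x_0\in(0,1)$. At a maximizing $\pi$, strict convexity allows at most one coordinate above $x_0$, and strict concavity makes all coordinates not exceeding $x_0$ equal. It therefore suffices to consider
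$$
f(x)=\psi(x)+(k-1)\psi\Big(\frac{1-x}{k-1}\Big),\qquad \frac1k\le x\le1 .
$$
Direct calculation gives $f(1/k)=f'(1/k)=f(1)=0$ and
$$
f''(x)=\frac{(\gamma-1)x-(k-2)}{x(1-x)(k-2+x)} .
$$
The numerator is increasing. It is negative at $x=1/k$, because $\gamma<k\log k<(k-1)^2$. Hence $f$ is first concave and then convex. It is nonpositive on the concave part since $f(1/k)=f'(1/k)=0$. It is then nonpositive at both ends of the convex part, and so throughout. ∎

### Proof of Proposition 1

We apply Lemma 4 one resolution at a time, in the manner of Wyner and Ziv (1973).

Let $T$ be the number of atoms, and let $V$ be uniform on a set containing one run from each atom. Choose a position uniformly. Let $W$ be uniform among the other $k-1$ runs in the cell that contains $V$ at this position.

Two runs share at most $c$ cells, so every conditional probability of $W$ given $V$ is at most $c/\{(k-1)m\}$. The mutual information therefore satisfies
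$$
I(V;W)=H(W)-H(W\mid V)\le\log(km)-\log\frac{(k-1)m}{c}=\log\frac{ck}{k-1}. \tag{4}
$$

List all resolutions with labels $1,\ldots,k$ as $\lambda_1,\lambda_2,\ldots$, and put $Z_i=\lambda_i(V)$. The vector $Z=(Z_i)$ determines $V$. Given $V$, the label $\lambda_i(W)$ is uniform on the $k-1$ labels other than $Z_i$.

Condition on a value of $Z_{<i}=(Z_1,\ldots,Z_{i-1})$, and let $\pi$ be the conditional law of $Z_i$. Then $\lambda_i(W)$ takes the value $a$ with probability $(1-\pi_a)/(k-1)$. Its mutual information with $Z_i$ under this conditioning is
$$
-\sum_a\frac{1-\pi_a}{k-1}\log\frac{1-\pi_a}{k-1}-\log(k-1)=\frac{J(\pi)}{k-1}.
$$
Since $\lambda_i(W)$ is a function of $W$, Lemma 4 gives $H(Z_i\mid Z_{<i})\le\gamma_k\, I(Z_i;W\mid Z_{<i})$. Summing over $i$ by the chain rule and using (4),
$$
\log T=H(Z)\le\gamma_kI(Z;W)\le\gamma_k\log\frac{ck}{k-1}=\gamma_k\log c+\log k .\qquad∎
$$

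### Proof of Theorem 1

For a nonempty finite set $S$ of integers, put
$$
\mathcal E_q(S)=\frac1{|S|}\sum_{x,x'\in S}|x-x'|^q .
$$
If $S$ is partitioned into sets $S_i$, then $\sum_i\mathcal E_q(S_i)\le\mathcal E_q(S)$. For $q=2$, this says that the within-group sum of squares is at most the total sum of squares. For $q=1$, apply the same fact to each term of
$$
|x-x'|=\sum_{l\in\mathbb Z}\big(1_{\{x>l\}}-1_{\{x'>l\}}\big)^2 .
$$
A set of $m$ consecutive integers has $\mathcal E_q=m^{q-1}(m^2-1)/(3q)$.

In column $j$, each class of $\chi_j$ carries $m$ consecutive integers and is a union of atoms. Summing over the $k$ classes and the $m$ columns gives
$$
(n-T)\,d_q(X)^q\le\sum_{\text{atoms }C}\frac1{|C|}\sum_{u,v\in C}\sum_{j=1}^m|x_{uj}-x_{vj}|^q\le\frac{km^q(m^2-1)}{3q}.
$$
Proposition 1 gives $n-T\ge k(m-\tau)$, and the bounds follow. ∎

### Proof of Corollary 1

For large $m$ we have $k\le\log m$. Hence $\gamma_k\log c<k\log k\,\log c\le(1-\varepsilon)\log m$, that is, $\tau\le m^{1-\varepsilon}$. Theorem 1 gives the upper bound.

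In their Section 4, WLX prove that their lattice designs are marginally coupled, with $d_H(O)\ge m-3$ and $d_1(X)\ge(1-\mathcal O(1/m))\lfloor m(m+1)/3\rfloor$. This matches the upper bound. ∎

### Proof of Theorem 2

We show that conditioning on a few collapsed columns makes the others partly predictable. Variance reduction by conditioning is a device used by Barak, Raghavendra and Steurer (2011).

*A linear representation.* For $u\ne v$, let $\nu(u,v)$ be the number of positions in which runs $u$ and $v$ agree, and put $\nu(u,u)=0$. Let $\zeta_u=m^{-1/2}\nu(u,\cdot)\in\mathbb R^n$. Since $\sum_v\nu(u,v)=(k-1)m$ and $\nu\le c$, we have $\|\zeta_u\|^2\le ck$.

Let $S$ range over the $km$ classes of $\chi_1,\ldots,\chi_m$, counted with repetition. Each $f_S=m^{-1/2}1_S$ is a unit vector. Every cell contains exactly one run of $S$, so
$$
1_S(u)=1-\langle\zeta_u,f_S\rangle .
$$

*One conditioning step.* Let $V$ be uniform on a nonempty set $C$ of runs. Define
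$$
\pi_S=\Pr(V\in S),\qquad g(C)=\frac1m\sum_S\pi_S(1-\pi_S),\qquad\Sigma=\operatorname{Cov}(\zeta_V).
$$
Then $\operatorname{tr}\Sigma\le ck$, and the covariance of $1_S(V)$ and $1_{S'}(V)$ is $\sigma_{SS'}=f_S^{\mathsf T}\Sigma f_{S'}$. Classes with $\pi_S=0$ are omitted from the sums below.

Split $C$ according to a uniformly chosen $\chi_j$. By the law of total variance, the expected decrease in the size-weighted mean of $g$ is
$$
\frac1{m^2}\sum_{S,S'}\frac{\sigma_{SS'}^2}{\pi_{S'}}\ \ge\ \frac1{m^2}\sum_{S,S'}\frac{\sigma_{SS'}^2}{\sqrt{\pi_S\pi_{S'}}}=\operatorname{tr}M^2,
$$
where
$$
M=\frac1m\sum_S\pi_S^{-1/2}\,\Sigma^{1/2}f_Sf_S^{\mathsf T}\Sigma^{1/2}.
$$
The inequality follows by symmetrizing in $S,S'$ and comparing arithmetic and geometric means.

Jensen's inequality gives $f_S^{\mathsf T}\Sigma^{3/2}f_S\ge\{\pi_S(1-\pi_S)\}^{3/2}$. As $m^{-1}\sum_S\pi_S=1$, a second application gives
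$$
\operatorname{tr}(M\Sigma^{1/2})\ge\frac1m\sum_S\pi_S(1-\pi_S)^{3/2}\ge g(C)^{3/2}.
$$
By the Cauchy–Schwarz inequality, $g(C)^3\le\operatorname{tr}M^2\cdot\operatorname{tr}\Sigma$. The expected decrease is thus at least $g(C)^3/(ck)$.

*Iteration.* Start with the trivial partition of the runs, and refine it by one $\chi_j$ at a time. Let $g_i$ be the size-weighted mean of $g$ after $i$ refinements. By convexity of the cube, the next column can be chosen so that $g_{i+1}\le g_i-g_i^3/(ck)$. Unless $g_{i+1}=0$, this implies $g_{i+1}^{-2}\ge g_i^{-2}+2/(ck)$.

Since $g_0\le1$, after $i=\lfloor\log_km\rfloor$ steps we have a partition into at most $m$ parts with $g_i\le1-\kappa$.

*Distances.* Let $V$ be a uniform run, and let $V'$ be uniform in the part containing $V$. Then $\Pr(V=V')\le m/n=1/k$.

Fix a column $j$, and put $Z=\chi_j(V)/k$ and $Z'=\chi_j(V')/k$. Within a given part, let $F$ be the distribution function of $Z$, with jumps $\pi_1,\ldots,\pi_k$. The conditional mean of $|Z-Z'|$ is
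$$
2\int_0^1F(1-F)\,dt=\frac13+2\int_0^1(1-2t)\{F(t)-t\}\,dt-2\int_0^1\{F(t)-t\}^2dt .
$$
The mean of $F(t)$ over the parts is within $1/k$ of $t$, so the middle term has mean at most $1/k$.

The quantile function $F^{-1}$ is constant on intervals of lengths $\pi_a$. Therefore
$$
\int_0^1\{F(t)-t\}^2dt=\int_0^1\{F^{-1}(t)-t\}^2dt\ge\frac1{12}\sum_a\pi_a^3\ge\frac1{12}\Big(\sum_a\pi_a^2\Big)^2 .
$$
For the equality, both integrals are twice the integral of $|t-t'|$ over the region between the graph of $F$ and the diagonal.

The mean of $\sum_a\pi_a^2$ over parts and columns is $1-g_i\ge\kappa$. Also $|x_{Vj}-x_{V'j}|\le n(|Z-Z'|+1/k)$. Summing over $j$,
$$
\Big(1-\frac1k\Big)d_1(X)\le nm\Big(\frac13-\frac{\kappa^2}6+\frac2k\Big),
$$
which gives the stated bound.

For the last assertion, suppose that $k/k^*$ is bounded along a subsequence. If $k$ is bounded along a further subsequence, Theorem 1 gives $\operatorname{eff}_1\le1/2+o(1)$ there. Otherwise $k\to\infty$ and $\lfloor\log_km\rfloor/k$ is bounded away from zero. Then $\kappa$ is bounded away from zero, and $\operatorname{eff}_1$ is bounded away from one. ∎

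### Proof of Lemma 3

Put $N'=N-5$. Let $q_i$ be the number of continuations at coordinate $i$, and let $Q_i=q_1\cdots q_i$, with $Q_0=1$.

Define the coordinates $h_1,h_2,\ldots$ of $h$ in turn. The inputs with prescribed values of $h_1,\ldots,h_{i-1}$ form a union of blocks, where a block consists of all inputs with given coordinates $s_j$, $j<i$. Each block has size $u_i=k^{\max(N'-i+1,0)}$. Distribute these blocks as evenly as possible among the $q_i$ continuations.

Let $n_i$ be the largest fibre size of $(h_1,\ldots,h_i)$, with $n_0=k^{N'}$. Then $n_i\le n_{i-1}/q_i+u_i(1-1/q_i)$, that is,
$$
Q_in_i\le Q_{i-1}n_{i-1}+u_i(Q_i-Q_{i-1}).
$$
Since $q_1=q_2=q_3=1$, we have $Q_i-Q_{i-1}\le k^{i-3}$. The last term is therefore at most $k^{N'-2}$ for $i\le N'$. For $i>N'$ these terms sum to less than $Q_N=|Y|$. Hence $|Y|\,n_N<(1+N/k^2)k^{N'}+|Y|$. ∎

### Proof of Proposition 2

*The runs are permutations.* The map $f_a(s)=s+ah(s)$ is a bijection, since it can be inverted one coordinate at a time.

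The additive map $z\mapsto z+aAz$ is also a bijection. If $z+aAz=0$, then coordinates $N-4,N-3,N-2,N$ of $z$ vanish, because those of $Az$ do. Next $z_{N-1}=-a\rho(z_{N-2})=0$. Thus $Az=0$, and so $z=0$.

Equation (3) therefore defines a permutation for every run. The cell $(z,s)$ is the line
$$
\{(a,\ z+s+ay):a\in\mathbb F\},\qquad y=Az+h(s). \tag{5}
$$

*(i)* The subgroup defined by (2) has $pk^{N-5}$ elements. Therefore
$$
|Y|\ge pk^{N-5}(1-1/k)^N(1-\beta)\ge\frac pc\,k^{N-5}\cdot\frac{c^{1-\theta_0}+1}{2}.
$$
The last factor is a constant greater than one, while $N/k^2\le(\log c)/k$. For large $k$, Lemma 3 shows that each fibre of $h$ on $\mathbb F^{N-5}$ has fewer than $1+c/p$ elements. As $p\mid c$, it has at most $c/p$.

The subgroup (2) meets $U$ only in zero. Indeed, if $Az$ satisfies (2), the first three entries of $w(z)$ vanish, the other two lie in $\mathbb F_p\cap\ker\rho=\{0\}$, and $\rho(z_{N-2})=0$. Also, $A$ depends only on the last five coordinates, and its kernel on those coordinates is $\mathbb F_pe_{N-1}$.

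Suppose that two given distinct runs lie in the cell $(z,s)$. By (5), they determine $z+s$ and $y$. The trivial intersection just proved shows that $y$ determines both $h(s)$ and $Az$. This leaves at most $c/p$ choices for the first $N-5$ coordinates of $s$, and $p$ choices for the last five coordinates of $z$. The sum $z+s$ determines all remaining coordinates. The two runs thus share at most $c$ cells.

*(ii)* Fix $s\ne s'$. By (3), the number of runs with $s$ in position $z$ and $s'$ in position $z+\delta$ is
$$
M_\delta=\#\{a:f_a(s)-f_a(s')=\delta+aA\delta\},
$$
which does not depend on $z$. For each $a$, exactly one $\delta$ satisfies this equation, and it is nonzero. Hence $\sum_{\delta\ne0}M_\delta=k$.

The successive differences of $0,1,g,\ldots,g^{m-2}$ contain every nonzero element once, except that $1$ occurs twice and $1-g^{-1}$ does not occur. Under the identification of Step 4,
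$$
t_{s,s'}=k+M_{e_{N-2}}-M_{e_{N-2}+e_{N-1}} .
$$
For both of these values of $\delta$ we have $A\delta=e_{N-1}$.

If $v$ is supported on the last five coordinates, then $f_a(s'+v)=f_a(s')+v$. Since $f_a$ is injective, the equation defining $M_\delta$ becomes $s-s'=\delta+ae_{N-1}$ in both cases. As $a$ varies, the right side runs once through the line $e_{N-2}+\mathbb Fe_{N-1}$ in both cases. The two counts are equal, and $t_{s,s'}=k$.

*(iii)* On the cell (5), a listed form takes the values $\phi(z+s)+a\{\phi(y)-\alpha\}$. We have $\phi(Az)\in B$ and $\phi(h(s))\notin\alpha+B$. Hence $\phi(y)\ne\alpha$, and the form is bijective on the cell. For $i\in\mathcal I$ we have $y_i=h_i(s)\ne0$, so the same holds for $b_i$. ∎

### Proof of Theorem 3

Projection onto coordinates $6,\ldots,5r+5$ and $N-1$ is injective on $U$, and the projected vectors have entries in $\mathbb F_p$. An $\mathbb F_p$-basis of $U$, which has $5r-1$ elements, is therefore linearly independent over $\mathbb F$. Adjoin $e_N$, which lies outside its $\mathbb F$-span, and extend to an $\mathbb F$-basis of $G$.

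Define a *random $B$-form* by the following independent choices. The values of $\phi$ on the basis of $U$ are uniform in $B$, and $\phi(e_N)=1$. The values of $\phi$ on the other basis vectors, and $\alpha$, are uniform in $\mathbb F$.

Let $L=\{0\}\times\operatorname{span}_{\mathbb F}(U,e_N)$, so that $|L|=k^{5r}$. A random $B$-form vanishes at a given $v\notin L$ with probability $1/k$. It vanishes at a given nonzero $v\in L$ with probability at most $1/|B|$. A linear form separates two runs exactly when it is nonzero at their difference.

*(i)* List $t=\lfloor\beta k/2\rfloor$ random $\{0\}$-forms and $t'=\lfloor\beta k/(2p)\rfloor$ random $\mathbb F_p$-forms, all independent. Their total cost is at most $\beta k$. Let the first family consist of the $\{0\}$-forms and the coordinates $b_i$, $i\in\mathcal I$. Let the second family consist of the $\mathbb F_p$-forms.

At most $2^Nk^{t/3+5r+8}$ vectors in $\mathbb F\times G$ have fewer than $t/3$ nonzero coordinates in $\mathcal I$. For such a vector outside $L$, the probability that at least $2t/3$ of the $\{0\}$-forms vanish is at most $2^tk^{-2t/3}$. The union bound is
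$$
2^{N+t}k^{5r+8-t/3}\to0,
$$
because $N=\mathcal O(k)$, $r=\mathcal O(\log k)$ and $t$ has order $k$. Thus, with probability tending to one, at least $t/3$ members of the first family are nonzero at each $v\notin L$.

By Hoeffding's inequality, the probability that some nonzero $v\in L$ is a zero of at least $3t'/4$ members of the second family is at most $k^{5r}e^{-t'/8}\to0$.

Fix a list for which neither failure occurs, and construct $O$ by Proposition 2. Choose one of the two families with equal probability, and then choose a member uniformly. For large $k$ we have $t\ge\beta k/3$, and $N\le k\log c$. This random resolution therefore separates each pair of runs with probability at least
$$
\min\Big\{\frac{t}{6(N+t)},\ \frac18\Big\}\ge\frac{\beta}{24\log c}.
$$
Lemmas 1 and 2 complete the proof, since $(\log n)/m\to0$.

*(ii)* Take $\theta_0=1/2$. Since $N/k\to0$, we can choose subgroups $B$ with $|B|\to\infty$ and $|B|(N+r^2)/k\to0$. List $t=\lfloor\beta k/|B|\rfloor$ independent random $B$-forms. Then $N=o(t)$ and $k^{5r}=e^{o(t)}$.

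For fixed $\varepsilon>0$, the probability that some nonzero vector is a zero of at least $\varepsilon t$ listed forms is at most
$$
2^t\big(k^{N+1-\varepsilon t}+k^{5r}|B|^{-\varepsilon t}\big)\to0 .
$$
Letting $\varepsilon\to0$ slowly, we obtain lists in which a uniformly chosen member separates each pair of runs with probability $1-o(1)$. Apply Proposition 2 and Lemmas 1 and 2. ∎

### Proof of Corollary 2

In case (i), $\tau=m^{1/\theta}=o(m)$, so Theorem 1 gives the upper bound. For the lower bound, take the permutations $z\mapsto az+b$ of the field of order $m$, with $k$ nonzero values of $a$ and all values of $b$. They have Hamming distance $m-1$, and $a$ is a resolution. Apply Lemma 1 with $\eta=0$.

In case (ii), $\lfloor\log_km\rfloor/k\to\theta^*\log c>0$, so Theorem 2 and Theorem 3(i) apply. Case (iii) is Theorem 3(ii). ∎

### Proof of Theorem 4

We use the theorem of Müyesser and Pokrovskiy (2025) that every sufficiently large non-abelian finite group is sequenceable. This means that its elements can be ordered as $z^{(1)},\ldots,z^{(m)}$ so that the quotients $(z^{(j)})^{-1}z^{(j+1)}$ are exactly the non-identity elements. The link between such orderings and pair balance is due to Gordon (1961).

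Fix an integer $R\ge2$ with $R>(k+1)/\varepsilon$. Put $\ell=\lfloor N/R\rfloor$ and $\ell'=\lceil\ell/R\rceil$. With $S_3$ the symmetric group on three letters, let
$$
\Gamma=\Gamma_0\times(\mathbb Z_k^\ell)^R,\qquad\Gamma_0=S_3\times\mathbb Z_k^{N-R\ell}.
$$
This group is non-abelian of order $m$, and $|\Gamma_0|$ is bounded. Write its elements as $s=(s_0,s_1,\ldots,s_R)$.

*A code.* We use the Gilbert–Varshamov argument. A uniformly random homomorphism $\Phi:\mathbb Z_k^\ell\to\mathbb Z_k^{\ell'}$ sends a given nonzero vector to zero with probability at most $2^{-\ell'}$. For a small constant $\delta=\delta(k,R)>0$, fewer than $2^{\ell'}$ vectors have Hamming weight below $\delta\ell$. We may therefore fix $\Phi$ so that every nonzero vector in its kernel has weight at least $\delta\ell$.

*Arrays.* Consider the $k\times\ell$ arrays $P$ whose columns are permutations of $\mathbb Z_k$, with rows $P_a$ for $a\in\mathbb Z_k$. By the pigeonhole principle, there are vectors $\sigma_a$ such that the set
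$$
\Pi=\{P:\Phi P_a=\sigma_a\text{ for all }a\}
$$
contains at least a fraction $k^{-k\ell'}$ of these arrays. For $P$ uniform in $\Pi$ and $a\ne a'$, each value of $P_a-P_{a'}$ then has probability at most $(k-1)^{-\ell}k^{k\ell'}$.

Choose $P(u)\in\Pi$ independently and uniformly for each $u\in\mathbb Z_k^\ell$. Every fibre of $u\mapsto P(u)_a-P(u)_{a'}$ has expected size at most
$$
\mu=\{k/(k-1)\}^\ell\,k^{k\ell'} .
$$
By the Chernoff bound, its size exceeds $6\mu$ with probability at most $2^{-6\mu}$. There are at most $k^{\ell+2}$ fibres, and $\mu$ grows exponentially in $\ell$. For large $N$ we may therefore fix the arrays so that all fibres have size at most $6\mu$.

*The design.* Define bijections of $\Gamma$ by
$$
f_a(s)=\big(s_0,\ s_1,\ s_2+P(s_1)_a,\ \ldots,\ s_R+P(s_{R-1})_a\big).
$$
Let run $(a,b)\in\mathbb Z_k\times\Gamma$ put component $s$ in position $bf_a(s)$. Order the positions as $z^{(1)},\ldots,z^{(m)}$ above.

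Given $a$ and $s\ne s'$, exactly one $j$ satisfies $(z^{(j)})^{-1}z^{(j+1)}=f_a(s)^{-1}f_a(s')$, and this $j$ determines $b$. Hence $O$ is pair-balanced.

If distinct runs $(a,b)$ and $(a',b')$ put $s$ in the same position, then $a\ne a'$ and
$$
P(s_i)_a-P(s_i)_{a'}=b'_{i+1}-b_{i+1}\qquad(1\le i<R).
$$
The number of such $s$ is at most
$$
|\Gamma_0|\,k^\ell(6\mu)^{R-1}=\mathcal O\big(m^{1/\gamma_k+(k+1)/R}\big),
$$
which is below $m^{1/\gamma_k+\varepsilon}$ for large $N$.

*Resolutions.* On the cell $(z,s)$ we have $b_i=z_i-s_i-P(s_{i-1})_a$ for $i\ge2$. Every coordinate of $b_2,\ldots,b_R$ is therefore a resolution. Moreover,
$$
\omega(a,b)=(b_0,\ b_1,\ \Phi b_2+\sigma_a,\ \ldots,\ \Phi b_R+\sigma_a)
$$
is constant on every cell. Hence $a+\Psi(\omega(a,b))$ is a resolution for every function $\Psi$ with values in $\mathbb Z_k$.

Two runs with different values of $(a,\omega)$ are separated by a uniformly random $\Psi$ with probability at least $1-1/k$. If two distinct runs have the same $(a,\omega)$, then some $b_i-b_i'$ with $i\ge2$ is a nonzero vector in $\ker\Phi$. A uniformly chosen coordinate of $b_2,\ldots,b_R$ then separates them with probability at least $\delta/R$.

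An equal mixture of the two kinds of resolution separates each pair with probability at least $\eta_0=\min\{1/3,\delta/(2R)\}$. Lemmas 1 and 2 give the theorem with $\eta=\eta_0/2$. ∎
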